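# A MODULUS-BASED RELAXATION METHOD FOR TOEPLITZ LINEAR COMPLEMENTARITY PROBLEMS WITH COST GOVERNED BY SPECTRAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear complementarity problem with a Toeplitz matrix of order $n$ whose circulant and skew-circulant parts are positive definite, but not necessarily symmetric. We construct a randomized modulus-based method that reaches root-mean-square accuracy $\varepsilon$ in $O(n\sqrt{\bar\kappa}\,\log^3n\,\log(n\bar\kappa/\varepsilon))$ exact arithmetic operations. In the symmetric case, $\bar\kappa$ is the ratio of the arithmetic mean to the harmonic mean of the eigenvalues of the two parts, so both extreme eigenvalues are replaced by averages. With further logarithmic factors, the result extends to half-size sections of any symmetric positive definite Toeplitz matrix, the means being those of the larger matrix. In particular, the work is nearly linear in $n$ for every fixed positive even symbol $f$ with known Fourier coefficients such that $f$ and $1/f$ are integrable. No smoothness is required.

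**Key words.** linear complementarity problem, Toeplitz matrix, modulus-based method, circulant and skew-circulant splitting, randomized relaxation, harmonic mean

**AMS subject classifications.** 65F10, 65K15, 65Y20, 90C33

## 1. Introduction

Problems with a translation-invariant interaction and a sign constraint, such as elastic normal contact, lead to the linear complementarity problem LCP$(q,A)$: find $z\in\mathbb R^n$ with

$$z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0, \tag{1.1}$$

where $A$ is a positive definite Toeplitz or multilevel Toeplitz matrix. Vollebregt [21] solved contact problems by conjugate gradients with an FFT-based preconditioner, and Zhao, Vollebregt, and Oosterlee [23] used full multigrid with active sets. For Toeplitz *linear systems*, ill-conditioning can be overcome by circulant preconditioners [4] or by superfast direct solvers [2, 15]. These tools do not apply directly to (1.1), because the submatrix on the unknown support of $z$ is not Toeplitz.

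The modulus-based methods of Bai [1] start from the equivalent equation

$$(\alpha I+A)x=(\alpha I-A)|x|-q,\qquad z=|x|+x,\qquad \alpha>0. \tag{1.2}$$

Ng [17] introduced an iteration based on the circulant and skew-circulant splitting $A=C+S$, and Gu et al. [9] applied it to absolute value equations. Wu and Li [22] used it as the inner iteration for (1.2). They proved convergence, given enough inner steps, when $C$ and $S$ are positive definite. Their outer convergence factor is at best the largest singular value $\zeta$ of $(\alpha I+A)^{-1}(\alpha I-A)$. For symmetric $A$ and the best $\alpha$, this gives $O(\sqrt{\lambda_{\max}/\lambda_{\min}})$ outer steps per digit. Accelerated projected gradient methods [16] have the same iteration bound.

Randomization can replace *one* extreme eigenvalue by an average. Leventhal and Lewis [12] showed this for coordinate descent, and Oswald and Zhou [18] studied random orderings in SOR. For symmetric $A$, the accelerated method of Lin, Lu, and Xiao [13] needs $O(\sqrt{a_0/\lambda_{\min}})$ passes per digit, where the diagonal entry $a_0$ is the mean eigenvalue. The factor $\lambda_{\min}^{-1/2}$ remains however cheaply a pass is implemented. The averaged condition numbers of Dereziński and Sidford [6] for dense linear systems are also normalized by the smallest singular value.

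Interior point methods avoid a polynomial dependence on the condition number, but their bounds involve polynomially many Newton steps; see [14] for recent work. Nearly linear time is known under other structural assumptions, namely for sparse graph Laplacians [5] and for small treewidth [7].

In this paper, we replace *both* extreme eigenvalues by averages, and we do not need symmetry. Assume, as in [22], that $C$ and $S$ are positive definite. Let $\lambda_0,\dots,\lambda_{2n-1}$ be the eigenvalues of $2C$ and $2S$, and put $\zeta_k=|\alpha-\lambda_k|/|\alpha+\lambda_k|$. The classical analysis bounds the number of modulus steps per digit by a multiple of $\max_k(1-\zeta_k^2)^{-1}$. We show that, up to logarithmic factors, the number of FFT-cost sweeps can be reduced to the mean

$$\frac1{2n}\sum_k\frac1{1-\zeta_k^2}.$$

In the symmetric case with the best $\alpha$, this is at most the square root of the arithmetic mean of the $\lambda_k$ divided by their harmonic mean (Theorem 4.1).

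We then remove the assumption on $C$ and $S$, at the price of taking the means over a positive definite Toeplitz matrix of twice the order (Theorem 5.1). This gives nearly linear work for all positive even symbols with $f,1/f\in L^1$, and for nonsymmetric and multilevel analogues (Corollary 5.2). We know of no earlier bounds of this kind.

The method is a distributive relaxation in the sense of [3]: each local residual is corrected along a translate of a fixed pattern. The pattern is the gain of an $H^\infty$-type filter [11], and it solves a linear system with a Pick matrix. Pick interpolation has been used to design first-order methods in a different setting [19]. The unknowns are visited along a random arithmetic progression, a device familiar from sparse Fourier algorithms [8]. The sweeps are evaluated by the online convolution technique of Hairer, Lubich, and Schlichte [10].

Section 2 collects notation and lemmas. Section 3 presents the method and bounds its convergence rate and cost. Section 4 determines the optimal parameter, and Section 5 treats Toeplitz matrices without a positive definite splitting. Examples and conclusions follow in Sections 6 and 7.

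## 2. Preliminaries

A matrix $M$ is *positive definite* if $(M+M^H)/2\succ0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y\|_M^2=y^TMy$. Costs count exact arithmetic operations, including comparisons and square roots. Roots of unity and uniform random integers are available.

For positive definite $A$, problem (1.1) has a unique solution $z^*$. Given $0<\varepsilon<1$, a random vector $z\ge0$ is an *$\varepsilon$-solution* if

$$\big(\mathbb E\|z-z^*\|^2\big)^{1/2}\le\varepsilon\,\|q\|/\|A\|.$$

Our costs are polylogarithmic in $1/\varepsilon$, so Markov's inequality turns these guarantees into high-probability bounds.

We work with vectors $u=(u_i)_{i\in\mathbb Z_N}$ having blocks $u_i\in\mathbb R^J$, where $N\ge2$ and $1\le J\le N$. Only $J=1$ is needed for the result of Section 4. Let $Z$ be the cyclic shift, $(Zu)_i=u_{i-1}$. Let $P_i=Z^iP_0$ be the $JN\times J$ matrix with $P_i^Tu=u_i$. Put

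$$\omega=\exp(2\pi\mathrm i/N),\qquad \hat u_k=N^{-1/2}\sum_i\omega^{-ik}u_i .$$

A block circulant matrix $M=(M_{i-j})$ commutes with $Z$. It multiplies $\hat u_k$ by the *Fourier block* $\hat M_k=\sum_rM_r\omega^{-rk}$.

For positive definite $M$ and $\alpha>0$, define

$$R_M=(\alpha I+M)^{-1}(\alpha I-M),\qquad \Gamma(M)=(I-R_M^HR_M)^{-1},\qquad \mathcal K_\alpha(M)=\operatorname{tr}\Gamma(M).$$

Thus $\mathcal K_\alpha(M)$ is the sum of $(1-\sigma^2)^{-1}$ over the singular values $\sigma$ of $R_M$.

**LEMMA 2.1.** *Let $M$ be positive definite of order $m$, with Hermitian part $H$.*

1. *We have $\|R_M\|<1$ and $\Gamma(M)=\frac1{4\alpha}(\alpha I+M)H^{-1}(\alpha I+M)^H$.*
2. *If $\mathcal K\ge\mathcal K_\alpha(M)$, then*
$$\mathcal K\ge m,\qquad (1-\|R_M\|)^{-1}\le2\mathcal K,\qquad \|M\|\le4\alpha\mathcal K,\qquad H\succeq\frac{\alpha}{4\mathcal K}I.$$
3. *If $Q^HQ=I$, then $\Gamma(Q^HMQ)\preceq Q^H\Gamma(M)Q$.*

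*Proof.* The two factors of $R_M$ commute. Therefore

$$I-R_M^HR_M=4\alpha(\alpha I+M)^{-H}H(\alpha I+M)^{-1},$$

which proves part 1.

The first two claims of part 2 follow from $\Gamma(M)\succeq I$ and $(1-\|R_M\|^2)^{-1}\le\mathcal K$. The third follows from $M=\alpha(I-R_M)(I+R_M)^{-1}$. For the fourth, write $y=(I+R_M)u$. Then

$$y^HHy=\alpha(\|u\|^2-\|R_Mu\|^2)\ge\alpha\|u\|^2/\mathcal K\ge\alpha\|y\|^2/(4\mathcal K).$$

Finally, part 1 gives

$$4\alpha\,y^H\Gamma(M)y=\max_p\ \operatorname{Re}\big(2y^H(\alpha I+M)p-p^HMp\big). \tag{2.1}$$

Replacing $y$ by $Qy$ and restricting $p$ to the range of $Q$ proves part 3. □

We need a version of (1.2) for a compression of a block circulant matrix. Let $\mathcal I\subset\mathbb Z_N$, and let $v_i\in\mathbb R^J$, $i\in\mathcal I$, be unit vectors. Define an isometry $V$ on $\mathbb R^{\mathcal I}$ by

$$(Vz)_i=z_iv_i\quad(i\in\mathcal I),\qquad (Vz)_i=0\quad(i\notin\mathcal I). \tag{2.2}$$

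A map $\psi$ is *blockwise nonexpansive* if $\psi(x)_i=\psi_i(x_i)$ and each $\psi_i$ is 1-Lipschitz.

**LEMMA 2.2** (cf. [1]). *Let $B$ be real, block circulant, and positive definite, and let $A=V^TBV$. Put*

$$z(x)=|V^Tx|+V^Tx,\qquad \psi(x)=Vz(x)-x,\qquad R=R_B,\qquad c=-(\alpha I+B)^{-1}Vq.$$

*Then $\psi$ is blockwise nonexpansive, the equation*

$$u=\psi(Ru+c) \tag{2.3}$$

*has a unique solution $u^*$, and $z(Ru^*+c)$ solves* LCP$(q,A)$.

*Proof.* For $i\in\mathcal I$ we have $\psi_i(\xi)=|v_i^T\xi|v_i-(I-v_iv_i^T)\xi$. Otherwise $\psi_i(\xi)=-\xi$. These maps are 1-Lipschitz, so the right-hand side of (2.3) is a contraction.

The vector $x=Ru^*+c$ satisfies $(\alpha I+B)x=(\alpha I-B)\psi(x)-Vq$, that is,

$$BVz(x)+Vq=\alpha(\psi(x)-x).$$

Multiplication by $V^T$ gives $Az(x)+q=\alpha(|V^Tx|-V^Tx)$. This vector is nonnegative and orthogonal to $z(x)\ge0$. □

Randomness enters the analysis only through the next estimate.

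**LEMMA 2.3.** *Let $h$ be uniformly distributed on the invertible residues modulo $N$. For $1/2\le\gamma<1$ and $j\not\equiv0\pmod N$,*

$$\mathbb E\,|1-\gamma\omega^{hj}|^{-1}\le3\ln N.$$

*Proof.* Put $m=N/\gcd(j,N)\ge2$. Reduction from the units modulo $N$ to the units modulo $m$ is a surjective homomorphism. Hence $\omega^{hj}$ is a uniformly distributed primitive $m$th root of unity. For $|b|\le m/2$,

$$|1-\gamma\exp(2\pi\mathrm ib/m)|\ge(1+\gamma)|\sin(\pi b/m)|\ge3|b|/m.$$

Euler's function $\varphi$ satisfies

$$\frac m{\varphi(m)}=\prod_{p\mid m,\ p\text{ prime}}\frac{1+p^{-1}}{1-p^{-2}}\le\frac{\pi^2}6\sum_{g\mid m}\frac1g.$$

The expectation is therefore at most

$$\frac{2m}{3\varphi(m)}\sum_b\frac1b\le\frac{\pi^2}9\sum_{g\mid m}\sum_b\frac1{gb},$$

where $b$ runs over the integers in $[1,m/2]$ coprime to $m$. The products $gb$ are distinct and at most $m^2/2$. So the last expression is at most $\frac{\pi^2}9(1+\ln(m^2/2))\le3\ln m$. □

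Let $Z_0$ be the nilpotent lower shift of order $m$. A matrix $M$ has *displacement rank* at most $r$ if $M-Z_0MZ_0^T=XY^T$ with $X,Y\in\mathbb R^{m\times r}$. The pair $(X,Y)$ is called a generator.

**LEMMA 2.4** (See [2, 15] and [20, Chapters 4 and 5]). *Consider matrices of order $m$ given by generators with $O(r)$ columns. Such generators for their sums, products, and transposes can be computed in $O(r^2m\log m)$ operations. A matrix-vector product costs $O(rm\log m)$. For a symmetric positive definite matrix, such a generator of the inverse can be computed in $O(r^2m\log^2m)$ operations.*

## 3. The modulus-based distributive relaxation method

We solve (2.3) for any real block circulant $R$ with $\|R\|<1$ and any blockwise nonexpansive $\psi$. Put

$$W=I-R^TR,\qquad K_k=\operatorname{tr}\hat W_k^{-1},\qquad \mathcal K=\sum_kK_k=\operatorname{tr}W^{-1}.$$

Then $K_{-k}=K_k\ge J$ and $\hat W_k\succeq K_k^{-1}I$. In the setting of Lemma 2.2, $\mathcal K=\mathcal K_\alpha(B)$. Fix

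$$\tau=\Big\lceil\frac{30\,\mathcal K\ln N}{N}\Big\rceil,\qquad \gamma=1-\frac1{\tau N}. \tag{3.1}$$

Note that $\tau\ge21$ and $\mathcal K/N\le\tau/20$.

For a *stride* $h$ coprime to $N$, define

$$\beta_j=\frac1{N|1-\gamma\omega^{hj}|},\qquad \nu_k=\frac1{K_k}\sum_{l\ne k}\beta_{k-l}K_l. \tag{3.2}$$

Let $Y$ be the block circulant matrix with Fourier blocks $\nu_kI$, and let

$$E=\Big(\frac{2Y}{\tau-1}\Big)^{1/2}.$$

Both matrices are real and symmetric because $\nu_{-k}=\nu_k$. For integers $t$, define

$$D_t=\sum_{s=0}^\infty\gamma^sP_{h(t-s)}P_{h(t-s)}^T,\qquad \Pi_t=D_t-R^TD_tR+ED_tE,\qquad U_t=[\,P_{ht},\ EP_{ht}\,]. \tag{3.3}$$

Block $ht$ will be visited at time $t$. The diagonal matrix $D_t$ weights each block according to how recently it was visited. Lemma 3.1 below shows that $\Pi_t\succ0$.

**METHOD 1.** Modulus-Based Distributive Relaxation.

Step 1: Choose $u^0$ and set $m=0$.

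Step 2: Draw $h$ uniformly from the invertible residues modulo $N$, independently of earlier draws. Compute $E$ and the $JN\times2J$ matrix $G=\Pi_0^{-1}U_0$.

Step 3: Set $u^{m,0}=u^m$. For $t=1,\dots,2\tau N$, put $i=ht\bmod N$ and compute

$$r_t=\begin{bmatrix}\psi_i\big((Ru^{m,t-1}+c)_i\big)-u_i^{m,t-1}\\[2pt] \big(E(u^m-u^{m,t-1})\big)_i\end{bmatrix},\qquad u^{m,t}=u^{m,t-1}+Z^iG\,r_t. \tag{3.4}$$

Step 4: Set $u^{m+1}=u^{m,2\tau N}$ and, for an LCP, $z^{m+1}=z(Ru^{m+1}+c)$. Stop if the prescribed number of cycles is reached. Otherwise, increase $m$ by one and go to Step 2.

We call Steps 2–4 a *cycle*, and $N$ consecutive updates a *sweep*. The first component of $r_t$ is the local residual of the modulus equation. The second pulls the iterate toward the starting point of the cycle.

**LEMMA 3.1.** *For every stride and every $t$,*

$$\Pi_t-U_tU_t^T\succeq0.95\,\tau W, \tag{3.5}$$

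$$D_t-R^TD_tR\preceq\tau W+2Y,\qquad ED_tE\preceq2.2\,Y. \tag{3.6}$$

*Moreover, for a uniformly random stride,*

$$\mathbb E\,Y\preceq\frac\tau{10}W. \tag{3.7}$$

*Proof.* The diagonal entries of $D_t$ are $d_s=\gamma^s/(1-\gamma^N)$ for $0\le s<N$. Their mean is $\tau$, and $\gamma d_{N-1}=d_0-1$. Hence

$$(\tau-1)I\preceq\gamma D_t\preceq D_t\preceq(\tau+1)I. \tag{3.8}$$

Since $(\tau+1)/(\tau-1)\le1.1$, this proves the second inequality in (3.6).

Summing a geometric series shows that, in the Fourier basis, the $(k,l)$ block of $D_t$ is

$$\frac{\omega^{-ht(k-l)}}{N(1-\gamma\omega^{h(k-l)})}\,I .$$

It equals $\tau I$ for $k=l$ and has norm $\beta_{k-l}$ otherwise. We use the weighted inequality

$$2\|\hat y_k\|\,\|\hat y_l\|\le\frac{K_l}{K_k}\|\hat y_k\|^2+\frac{K_k}{K_l}\|\hat y_l\|^2. \tag{3.9}$$

Together with $\beta_{-j}=\beta_j$, it gives

$$\big|y^T(D_t-\tau I)y\big|\le\sum_{k\ne l}\beta_{k-l}\|\hat y_k\|\,\|\hat y_l\|\le\sum_k\nu_k\|\hat y_k\|^2.$$

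Thus $\tau I-Y\preceq D_t\preceq\tau I+Y$. The Fourier blocks of $Y$ are nonnegative multiples of the identity and $\|\hat R_k\|<1$, so $R^TYR\preceq Y$. These two facts give the first inequality in (3.6). Since $\gamma\tau=\tau-1/N$, they also give

$$\gamma D_{t-1}-R^TD_tR\succeq\tau W-\tfrac1NI-2Y.$$

By definition,

$$D_t=\gamma D_{t-1}+P_{ht}P_{ht}^T, \tag{3.10}$$

and by (3.8), $\gamma ED_{t-1}E\succeq2Y$. Consequently

$$\Pi_t-U_tU_t^T=\gamma D_{t-1}-R^TD_tR+\gamma ED_{t-1}E\succeq\tau W-\tfrac1NI.$$

Now $I\preceq\mathcal KW$ and $\mathcal K/N\le\tau/20$ imply (3.5).

Finally, Lemma 2.3 yields

$$\mathbb E\,\nu_k\le\frac{3\ln N}N\cdot\frac{\mathcal K}{K_k}\le\frac\tau{10K_k}.$$

As $K_k^{-1}I\preceq\hat W_k$, this proves (3.7). □

The weights in (3.9) are the reason why both ends of the spectrum can be averaged. Very large and very small eigenvalues of $B$ both make $K_k$ large. Such a frequency receives a correspondingly small $\nu_k$, and the burden falls on the frequencies that the stride places next to it. A random stride spreads this burden evenly, up to a logarithm.

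**THEOREM 3.2.** *Let $R$ be real and block circulant with $\|R\|<1$, and let $\psi$ be blockwise nonexpansive. For every $c$ and $u^0$, Method 1 satisfies*

$$\mathbb E\,\|u^m-u^*\|_W^2\le2^{-m}\|u^0-u^*\|_W^2 .$$

*Proof.* Consider one cycle, condition on $u^m$, and put $e_t=u^{m,t}-u^*$. We first derive an estimate valid for every stride.

Since $R$ and $E$ commute with $Z$, we have $\Pi_t=Z^{ht}\Pi_0Z^{-ht}$ and $U_t=Z^{ht}U_0$. Hence (3.4) reads

$$e_t=e_{t-1}+\Pi_t^{-1}U_tr_t.$$

By (3.5), $U_t^T\Pi_t^{-1}U_t\preceq I$. With $i=ht$, equation (3.10) gives

$$\Pi_t=\gamma\Pi_{t-1}+U_tU_t^T-R^TP_iP_i^TR.$$

It follows that

$$\begin{aligned}\|e_t\|_{\Pi_t}^2&\le\|e_{t-1}\|_{\Pi_t}^2+2r_t^TU_t^Te_{t-1}+\|r_t\|^2\\ &=\gamma\|e_{t-1}\|_{\Pi_{t-1}}^2+\|U_t^Te_{t-1}+r_t\|^2-\|(Re_{t-1})_i\|^2.\end{aligned}$$

Using (2.3) for $u^*$, we find

$$U_t^Te_{t-1}+r_t=\begin{bmatrix}\psi_i\big((Ru^{m,t-1}+c)_i\big)-\psi_i\big((Ru^*+c)_i\big)\\[2pt](Ee_0)_i\end{bmatrix}.$$

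The first component has norm at most $\|(Re_{t-1})_i\|$. Therefore

$$\|e_t\|_{\Pi_t}^2\le\gamma\|e_{t-1}\|_{\Pi_{t-1}}^2+\|(Ee_0)_i\|^2.$$

By (3.10), the numbers $\|Ee_0\|_{D_t}^2$ satisfy the same recursion with equality. Subtracting and iterating, we obtain

$$\|e_t\|_{\Pi_t}^2-\|Ee_0\|_{D_t}^2\le\gamma^t\,e_0^T(D_0-R^TD_0R)e_0.$$

At $t=2\tau N$ we have $\gamma^t\le\exp(-2)<0.14$. Then (3.5) and (3.6) give

$$0.95\,\tau\,\|u^{m+1}-u^*\|_W^2\le0.14\,\tau\|e_0\|_W^2+2.48\,\|e_0\|_Y^2.$$

The vector $e_0$ does not depend on the current stride. Taking expectations and using (3.7),

$$\mathbb E\,\|u^{m+1}-u^*\|_W^2\le\frac{0.14+0.248}{0.95}\|e_0\|_W^2\le\frac12\|u^m-u^*\|_W^2.$$

Induction on $m$ completes the proof. □

Each update (3.4) changes the whole vector. The next lemma shows that the intermediate vectors need not be formed.

**LEMMA 3.3.** *If each $\psi_i$ can be evaluated in $O(J^2)$ operations, then one cycle of Method 1 can be carried out in $O(J^2\mathcal K\log^3N)$ operations.*

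*Proof.* The numbers $K_k$ cost $O(J^2N\log N+J^3N)$ operations, and (3.2) is one cyclic convolution.

To compute $G$, order the blocks as $i=-hs$ for $s=0,\dots,N-1$. In this order $R$ and $E$ are still block circulant, and $D_0$ is a multiple of $\operatorname{diag}(\gamma^sI)$. Hence

$$\tilde R=D_0^{1/2}RD_0^{-1/2},\qquad \tilde E=D_0^{1/2}ED_0^{-1/2}$$

are block Toeplitz, and

$$D_0^{-1/2}\Pi_0D_0^{-1/2}=I-\tilde R^T\tilde R+\tilde E^T\tilde E. \tag{3.11}$$

Group the unknowns by their position within a block. Then $\tilde R$ and $\tilde E$ become $J\times J$ arrays of Toeplitz matrices. The displacement of such an array is supported on $J$ rows and $J$ columns. So (3.11) is symmetric positive definite of order $JN$ and displacement rank $O(J)$. By Lemma 2.4, $G$ costs $O(J^3N\log^2N)$ operations, and so do $RG$ and $EG$.

Now consider a sweep $t_0<t\le t_0+N$. To form $r_t$, we need block $ht$ of $Mu^{m,t-1}$ for $M\in\{I,R,E\}$, together with the fixed vector $Eu^m$. Since $M$ commutes with $Z$,

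$$(Mu^{m,t-1})_{ht}=(Mu^{m,t_0})_{ht}+\sum_{t_0<s<t}\big(P_{h(t-s)}^TMG\big)\,r_s. \tag{3.12}$$

The first term is computed for all $t$ by the FFT. The second is a causal convolution with a known kernel.

As in [10], we process a run of consecutive steps recursively. We process its first half, add the contribution of that half to the sums (3.12) of the second half by the FFT, and then process the second half. A run of length $\ell$ costs two runs of half the length plus $O(J^2\ell\log\ell)$ operations. Hence all residuals of the sweep cost $O(J^2N\log^2N)$. The total increment $\sum_sZ^{hs}Gr_s$ is one further cyclic convolution.

A cycle has $2\tau$ sweeps, and $\tau N=O(\mathcal K\log N)$. Since $\tau\ge J$, the bound for the sweeps also covers the setup. □

**THEOREM 3.4.** *Let $B$ be a real positive definite block circulant matrix with $N\times N$ blocks of order $J\le N$, and let $A=V^TBV$ with $V$ as in (2.2). For every $q$ and $\alpha>0$, Method 1 computes an $\varepsilon$-solution of* LCP$(q,A)$ *in*

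$$O\big(J^2\,\mathcal K\,\log^3N\,\log(\mathcal K/\varepsilon)\big)$$

*operations, where $\mathcal K=\mathcal K_\alpha(B)$.*

*Proof.* The data $R$ and $c$ of Lemma 2.2 are obtained from the Fourier blocks of $B$ within the cost of one cycle. Start from $u^0=0$. Since $\psi(0)=0$ and $\|c\|\le\|q\|/\alpha$, Lemma 2.1 gives

$$\|u^*\|_W\le\|u^*\|\le\frac{\|c\|}{1-\|R\|}\le\frac{2\mathcal K\|q\|}\alpha,\qquad \|A\|\le4\alpha\mathcal K.$$

Also,

$$\|z^m-z^*\|\le2\|u^m-u^*\|\le2\sqrt{\mathcal K}\,\|u^m-u^*\|_W.$$

By Theorem 3.2,

$$\|A\|^2\,\mathbb E\|z^m-z^*\|^2\le256\,\mathcal K^5\,2^{-m}\|q\|^2.$$

So $m=\lceil\log_2(256\,\mathcal K^5/\varepsilon^2)\rceil$ cycles suffice, and Lemma 3.3 gives the cost. □

## 4. Optimal parameters

The parameters $\tau$ and $\gamma$ are fixed by (3.1). It remains to choose $\alpha$ so that $\mathcal K_\alpha$ is minimal. For a real positive definite $M$ of order $m$ with symmetric part $H$, Lemma 2.1 gives

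$$\mathcal K_\alpha(M)=\frac\alpha4\operatorname{tr}H^{-1}+\frac m2+\frac1{4\alpha}\operatorname{tr}(MH^{-1}M^T).$$

Define

$$\bar\kappa(M)=\frac{\operatorname{tr}(MH^{-1}M^T)}m\cdot\frac{\operatorname{tr}H^{-1}}m.$$

The minimizer and the minimum are

$$\alpha^*=\sqrt{\frac{\operatorname{tr}(MH^{-1}M^T)}{\operatorname{tr}H^{-1}}},\qquad \mathcal K_{\alpha^*}(M)=\frac m2\Big(1+\sqrt{\bar\kappa(M)}\Big)\le m\sqrt{\bar\kappa(M)}. \tag{4.1}$$

The last inequality holds because $\mathcal K_{\alpha^*}(M)\ge m$ forces $\bar\kappa(M)\ge1$.

Let $A=(a_{i-j})$ be a real Toeplitz matrix of order $n\ge2$. In the splitting $A=C+S$ of [17, 22], the circulant $C$ and the skew-circulant $S$ both have diagonal $a_0/2$. For $1\le j<n$, their first columns have the entries $(a_j+a_{j-n})/2$ and $(a_j-a_{j-n})/2$, respectively.

**THEOREM 4.1.** *Suppose that $C$ and $S$ are positive definite. Let $\lambda_0,\dots,\lambda_{2n-1}$ be the eigenvalues of $2C$ and $2S$, and put*

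$$\Lambda_+=\frac1{2n}\sum_k\frac{|\lambda_k|^2}{\operatorname{Re}\lambda_k},\qquad \Lambda_-=\Big(\frac1{2n}\sum_k\frac1{\operatorname{Re}\lambda_k}\Big)^{-1},\qquad \bar\kappa=\frac{\Lambda_+}{\Lambda_-}.$$

*For every $q$, Method 1 with $\alpha=\sqrt{\Lambda_+\Lambda_-}$ computes an $\varepsilon$-solution of* LCP$(q,A)$ *in*

$$O\big(n\sqrt{\bar\kappa}\,\log^3n\,\log(n\bar\kappa/\varepsilon)\big)$$

*operations. The implied constant is absolute.*

*Proof.* The matrix

$$B=\begin{bmatrix}C+S&C-S\\C-S&C+S\end{bmatrix}$$

is circulant, with first column $(a_0,\dots,a_{n-1},0,a_{1-n},\dots,a_{-1})^T$. It is orthogonally similar to $\operatorname{diag}(2C,2S)$. Hence it is positive definite and normal, with eigenvalues $\lambda_k$. It follows that $\bar\kappa(B)=\bar\kappa$ and $\alpha^*=\sqrt{\Lambda_+\Lambda_-}$. Apply Theorem 3.4 with $N=2n$, $J=1$, $\mathcal I=\{0,\dots,n-1\}$, and $v_i=1$, and use (4.1). □

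• **Case I: $A$ is symmetric.** Here $\Lambda_+$ is the arithmetic mean of the $\lambda_k$, which equals $a_0$, and $\Lambda_-$ is their harmonic mean. The classical parameter $\sqrt{\lambda_{\max}\lambda_{\min}}$ and iteration count $\sqrt{\lambda_{\max}/\lambda_{\min}}$ keep their form, with these two means in place of the extremes.

• **Case II: $A$ is nonsymmetric.** Here $\Lambda_+$ is $a_0$ plus the mean of $(\operatorname{Im}\lambda_k)^2/\operatorname{Re}\lambda_k$. So the imaginary parts also enter only through an average, and no rectangle or sector containing the spectrum is needed.

In both cases the parameter is obtained from one FFT.

## 5. Toeplitz matrices without a positive definite splitting

The matrices $C$ and $S$ can be indefinite even if $A$ is positive definite. We handle this case by approximating $A$ with a compression of a block circulant matrix that has small blocks. The construction also covers $d$-level Toeplitz matrices $(a_{i-j})$, whose indices range over a box in $\mathbb Z^d$.

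**THEOREM 5.1.** *Let $T$ be a real positive definite $d$-level Toeplitz matrix on a box with pairwise coprime sides $N_1,\dots,N_d$, and put $N=N_1\cdots N_d$. Let $A$ be a principal submatrix of $T$ whose indices lie in a box with sides $n_l\le N_l/2$. Given $T$, $\alpha>0$, and a number $\mathcal K\ge\mathcal K_\alpha(T)$, an $\varepsilon$-solution of* LCP$(q,A)$ *can be computed in*

$$O\big(\mathcal K\,\log^3N\,\log^{3d+1}(\mathcal K/\varepsilon)\big)$$

*operations. The implied constant depends only on $d$.*

*Proof.* Let the indices of $T$ be $0\le i_l<N_l$. By the Toeplitz property, we may assume that the index set $\mathcal I$ of $A$ lies in the box

$$\lfloor N_l/4\rfloor\le i_l<\lfloor N_l/4\rfloor+n_l.$$

By the Chinese remainder theorem, we identify the large box with $\prod_l\mathbb Z_{N_l}\cong\mathbb Z_N$. Sums and differences of indices are taken in this group.

*Construction of $B$.* Let $L$ be the least integer with $4^L\ge1024\,\mathcal K^5/\varepsilon$. Consider the real trigonometric polynomials on $\prod_l\mathbb Z_{N_l}$ of degree at most $L$ in each variable. They form a shift-invariant space of dimension

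$$J\le\min\{N,(2L+1)^d\}.$$

Let the columns of $Q\in\mathbb R^{N\times J}$ be its orthonormal basis of products of sines and cosines, and let $Q_i$ be row $i$ of $Q$. Define a real block circulant matrix by

$$B_r=\sum_{i-j=r}T_{ij}\,Q_i^TQ_j .$$

Since $T$ is Toeplitz, all $B_r$ are obtained from the $J^2$ noncyclic correlations of the columns of $Q$. This takes $O(J^2N\log N)$ operations.

With $\Omega=\operatorname{diag}(\omega^i)_{i\in\mathbb Z_N}$, the Fourier blocks are

$$\hat B_k=(\Omega^kQ)^H\,T\,(\Omega^kQ).$$

Hence $B$ is positive definite. The projector $QQ^T$ commutes with shifts, so its diagonal entries all equal $J/N$. Thus $\sum_k\Omega^kQQ^T\Omega^{-k}=JI$. Part 3 of Lemma 2.1 now gives

$$\mathcal K_\alpha(B)=\sum_k\operatorname{tr}\Gamma(\hat B_k)\le\operatorname{tr}\Big(\Gamma(T)\sum_k\Omega^kQQ^T\Omega^{-k}\Big)\le J\mathcal K. \tag{5.1}$$

*Construction of $V$.* Let

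$$b(r)=b(0)\prod_l\cos^{2L}(\pi r_l/N_l),\qquad \sum_rb(r)^2=1,\qquad 0<b(0)\le1.$$

Every translate of $b$ lies in the range of $Q$. So $v_s=Q^Tb(\cdot-s)$ is a unit vector with $Q_iv_s=b(i-s)$. All $v_s$ are obtained from $J$ cyclic correlations. Define $V$ by (2.2) and put $\tilde A=V^TBV$. For $s,t\in\mathcal I$,

$$\tilde A_{st}=\sum_{i-j=s-t}b(i-s)\,T_{ij}\,b(j-t)=\sum_rb(r)^2\,T_{s+r,\,t+r}.$$

Thus $\tilde A$ is a convex combination of principal submatrices of $T$.

Represent each shift $r$ with $|r_l|\le N_l/2$. If $|r_l|\le N_l/4$ for all $l$, no index wraps around, and the corresponding submatrix is $A$. For every other shift, $b(r)^2\le4^{-L}$. Hence

$$\|A-\tilde A\|\le2N4^{-L}\|T\|. \tag{5.2}$$

*Perturbation of the solution.* Put $\mu=\alpha/(4\mathcal K)$. By Lemma 2.1, the symmetric parts of $T$, $A$, and $\tilde A$ are at least $\mu I$. The same lemma gives $\|T\|\le16\mathcal K^2\mu$ and $N\le\mathcal K$.

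Let $\tilde z$ solve LCP$(q,\tilde A)$. Complementarity gives

$$(z^*-\tilde z)^T(Az^*-\tilde A\tilde z)\le0,\qquad \mu\|z^*\|\le\|q\|.$$

The first inequality implies $\mu\|z^*-\tilde z\|\le\|A-\tilde A\|\,\|z^*\|$. Therefore

$$\|A\|\,\|z^*-\tilde z\|\le2N4^{-L}\frac{\|T\|^2}{\mu^2}\|q\|\le512\,\mathcal K^54^{-L}\|q\|\le\frac\varepsilon2\|q\|.$$

Moreover, (5.2) gives $\|A-\tilde A\|\le\mu\le\|\tilde A\|$, so $\|A\|\le2\|\tilde A\|$. An $(\varepsilon/4)$-solution of LCP$(q,\tilde A)$ is therefore an $\varepsilon$-solution of LCP$(q,A)$.

By Theorem 3.4 and (5.1), such a solution costs $O(J^3\mathcal K\log^3N\log(\mathcal K/\varepsilon))$ operations. Since $J=O(\log^d(\mathcal K/\varepsilon))$, the theorem follows. □

For $d=1$ there is no coprimality condition. In particular, let $T$ be any symmetric positive definite Toeplitz matrix of order $2n$, and let $A$ be its leading section of order $n$. The Gohberg–Semencul formula [20] gives $\operatorname{tr}T^{-1}$ from the first column of $T^{-1}$, so (4.1) can be evaluated in $O(n\log^2n)$ operations. Up to logarithmic factors, the total cost of LCP$(q,A)$ is then at most

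$$\sqrt{\operatorname{tr}T\cdot\operatorname{tr}T^{-1}}\,.$$

We next consider matrices generated by a symbol. Write $\langle g\rangle$ for the mean of $g$ over $[-\pi,\pi]^d$.

**COROLLARY 5.2.** *Let $f\in L^1([-\pi,\pi]^d)$ have real Fourier coefficients $a_r$. Suppose that $\operatorname{Re}f>0$ almost everywhere and*

$$\bar\kappa_f=\Big\langle\frac{|f|^2}{\operatorname{Re}f}\Big\rangle\Big\langle\frac1{\operatorname{Re}f}\Big\rangle<\infty.$$

*Let $A=(a_{i-j})$ be indexed by a box with $n\ge2$ points. Given these two means and $O(n)$ Fourier coefficients of $f$, an $\varepsilon$-solution of* LCP$(q,A)$ *can be computed in*

$$O\big(n\sqrt{\bar\kappa_f}\,\log^3n\,\log^{3d+1}(n\bar\kappa_f/\varepsilon)\big)$$

*operations, with constants depending only on $d$. For real $f$, we have $\bar\kappa_f=\langle f\rangle\langle1/f\rangle$.*

*Proof.* Let $n_l$ be the sides of the box, and let $N_l$ be the least power of the $l$th prime with $N_l\ge2n_l$. Then $N=O(n)$. The matrix $T$ generated by $f$ on the larger box is positive definite.

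Identify a vector $p$ with the polynomial $p(\theta)=\sum_jp_j\exp(\mathrm ij\cdot\theta)$. For $M=T$, the expression maximized in (2.1) satisfies

$$\big\langle2\operatorname{Re}\big((\alpha+f)\bar yp\big)-(\operatorname{Re}f)|p|^2\big\rangle\le\Big\langle\frac{|\alpha+f|^2}{\operatorname{Re}f}\,|y|^2\Big\rangle.$$

Summing over the coordinate vectors $y$, we get

$$\mathcal K_\alpha(T)\le N\Big\langle\frac{|\alpha+f|^2}{4\alpha\operatorname{Re}f}\Big\rangle.$$

For $\alpha^2=\langle|f|^2/\operatorname{Re}f\rangle/\langle1/\operatorname{Re}f\rangle$, the right-hand side equals $N(1+\sqrt{\bar\kappa_f})/2$. Now apply Theorem 5.1. □

## 6. Examples

The following examples compare proved bounds. No numerical experiments are reported.

**EXAMPLE 6.1.** Let $n=2m+1$ with $m\ge2$, and let $\sigma$ be any permutation of $\{1,\dots,m\}$. Let $A$ be the symmetric circulant matrix with eigenvalues

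$$\lambda_0=1,\qquad \lambda_{\pm k}=\frac{\sigma(k)}{m+1-\sigma(k)},\quad 1\le k\le m.$$

Then $\lambda_{\max}=m$ and $\lambda_{\min}=1/m$. The means of $\lambda_k$ and of $1/\lambda_k$ are both of order $\log n$. Table 6.1 compares the iteration bounds. For Method 1 we take $B=A$ and $\alpha=1$.

TABLE 6.1. *Iteration bounds per digit of accuracy for Example 6.1.*

| Method | Governing quantity | Bound |
|---|---|---|
| Modulus iteration with exact inner solves [1, 22] | $\sqrt{\lambda_{\max}/\lambda_{\min}}$ | $O(n)$ steps |
| Accelerated projected gradients [16] | $\sqrt{\lambda_{\max}/\lambda_{\min}}$ | $O(n)$ steps |
| Accelerated coordinate descent [13] | $\sqrt{a_0/\lambda_{\min}}$ | $O(\sqrt{n\log n})$ passes |
| Method 1 | $\sqrt{\bar\kappa}\,\log n$ | $O(\log^2n)$ sweeps |

Passing to the equivalent LCP with matrix $A^{-1}$ does not improve the first three bounds, because $A^{-1}$ has the same spectrum as $A$. By Theorem 3.4, Method 1 needs $O(n\log^4n\log(n/\varepsilon))$ operations for every $\sigma$ and every $q$.

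**EXAMPLE 6.2.** For $0<s<1$, the symbol $f(\theta)=|\tan(\theta/2)|^s$ has both a zero and a pole, and

$$\langle f\rangle=\langle1/f\rangle=\frac1{\cos(\pi s/2)}.$$

Corollary 5.2 gives nearly linear work. The same bound holds for every even measure-preserving rearrangement of $f$, however irregular. The corollary also applies to the nonsymmetric symbols $1+\mathrm ig$ with $g\in L^2$ real and odd, for which $\bar\kappa_f=1+\langle g^2\rangle$.

**EXAMPLE 6.3.** The test matrices of [22] have $a_j=(1+|j|)^{-p}$ with $p>0$. This sequence is convex and decreasing in $|j|$, so

$$a_j=a_n+\sum_{l=1}^nc_l\max(l-|j|,0)\qquad(|j|<n),$$

where all $c_l\ge0$ and $c_1=a_0-2a_1+a_2>0$. The triangular sequences have nonnegative Fourier sums, and the constant term contributes at least $-a_n$ to each $\lambda_k$. Hence $\lambda_k\ge c_1-a_n$.

As soon as $a_n\le c_1/2$, Theorem 4.1 applies with $\bar\kappa\le2/c_1$. For each fixed $p>0$ the work is therefore $O(n\log^3n\log(n/\varepsilon))$, although for $p<1$ the largest $\lambda_k$ grows like $n^{1-p}$.

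## 7. Conclusions

For Toeplitz LCPs with positive definite circulant and skew-circulant parts, the modulus equation can be solved at a cost determined, up to logarithms, by the mean of the numbers $(1-\zeta_k^2)^{-1}$ instead of their maximum. For positive even symbols with known Fourier coefficients, integrability of $f$ and $1/f$ is enough for nearly linear work.

The analysis assumes exact arithmetic, and its constants have not been optimized. It gives no gain when all the numbers $(1-\zeta_k^2)^{-1}$ are comparable. Also, unless $A$ is itself circulant, the means are those of a larger matrix containing $A$, which can be much worse conditioned than $A$. Whether the same cost holds with $\bar\kappa(A)$ itself, for every positive definite Toeplitz matrix $A$, is not settled here.
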